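\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathbb{E}_\chi}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\Sz}{\mathbb{S}_0}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\topr}{\stackrel{p}{\longrightarrow}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
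\newtheorem{remark}{Remark}

\title{Statistical inference on elliptical kurtosis near its lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kurtosis of a $p$-dimensional elliptical distribution is at least $p/(p+2)$, with equality exactly when the data lie on an ellipsoid. We ask how accurately it can be estimated near this bound when the covariance matrix is unknown. For centered data and a sample size $n$ of order $p^2$, we find the exact local minimax variance. It is given by a Marchenko--Pastur integral and has a phase transition at $n=d=p(p+1)/2$. Below the threshold, the smallest detectable excess over the bound is $(2/n-2/d)^{3/2}$. Above it, an arbitrarily small excess can be estimated with vanishing relative error. An explicit estimator attains the minimax variance for every covariance matrix, and it yields confidence intervals and a test with the minimax power. The results hold as soon as $|n-d|\ge p^{1+\epsilon}$.
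\end{abstract}

\section{Introduction}

Elliptical distributions separate the dependence between coordinates from the spread of the data around a central ellipsoid. A centered elliptical vector in $\mR^p$ has the form
\begin{equation}\label{eq:model}
X=\xi\Sigma^{1/2}U,
\end{equation}
where $\Sigma$ is positive definite, $U$ is uniform on the unit sphere, and $\xi>0$ is independent of $U$ with $\E\xi^2=p$. The spread is measured by the kurtosis
\[
\theta=\frac{\E\xi^4}{p(p+2)}=\frac{p}{p+2}(1+v),\qquad v=\var(\xi^2/p).
\]
Thus $\theta\ge p/(p+2)$, and equality means that $X$ lies on an ellipsoid. The normal distribution has $v=2/p$. The uniform distribution in a solid ellipsoid has $v\sim4/p^2$, which is much closer to the bound.

In fixed dimension, $\theta$ is estimated from sample Mahalanobis distances \citep{mardia,seo}. In high dimension, \citet{fan} plugged in a sparse precision matrix, \citet{ke} obtained a root-$n$ consistent estimator from marginal moments, and \citet{wl} estimated $v$ from squared norms. Related statistics are used to test ellipticity \citep{wl2,wu}. The closest work to ours is that of \citet{zxw}. When $pv\to\tau>0$ and $\xi^2$ has asymptotically the kurtosis of a normal variable, their U-statistic estimator is asymptotically normal with variance
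\begin{equation}\label{eq:zxw}
\frac2n\Big(\frac{\tau-2}{p}+2\frac{\tr\Sigma^2}{\tr^2\Sigma}\Big)^2 .
\end{equation}
The value $\tau=0$ is excluded there. Putting it into \eqref{eq:zxw} formally leaves an error of order $1/(p\sqrt n)$ for a typical well-conditioned $\Sigma$, even when $v=0$. With $\Sigma$ known, the error is of order $v/\sqrt n$ and vanishes at the bound. How much of this gap is unavoidable? In other words, how thin can an elliptical shell be and still be told apart from an ellipsoid?

An ellipsoid has $d=p(p+1)/2$ parameters, so the natural regime for this question is $n\asymp p^2$. It is also the regime of the ellipsoid fitting problem, whose threshold $p^2/4$ for Gaussian points was recently established \citep{mw,dptx,ks}. \citet{mk} predicted that the threshold for elliptical points tends to $p^2/2$ as $\tau\to0$. These works ask whether a fitting ellipsoid exists. They do not address what can be inferred about $v$, and we know of no result on the optimal accuracy of such inference when $pv\to0$.

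We make three contributions. (1) We construct an estimator whose distribution does not depend on $\Sigma$. When $v=O(p^{-2})$ its error is $O_p(p^{-3})$, whereas \eqref{eq:zxw} suggests an error of order $p^{-2}$. (2) We prove that it is asymptotically normal with an explicit variance, which changes its form at $n=d$. (3) We prove matching lower bounds, with the exact constants, for estimation and for testing.

Several ingredients are borrowed. We standardize the data by the estimator of \citet{tyler}, whose concentration in high dimension is well studied \citep{dumbgen,rkn}. We condition on the standardized directions, as in conditional inference for transformation models \citep{fraser}, and then use Stein's method with an analogue of the Wishart identity of \citet{haff}. Our weights are those of \citet{rao} for variance components, where Marchenko--Pastur variance formulas are known for Gaussian designs \citep{de}. The lower bound writes a score as the conditional expectation of a divergence, as in \citet{gobet}. The new step is to show that the elliptical model behaves like a variance component model, to the precision $o(n^{-3/2})$ or better that the problem requires.

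Section~\ref{sec:method} defines the estimator and Section~\ref{sec:clt} gives its asymptotic properties. Section~\ref{sec:opt} contains the lower bounds and Section~\ref{sec:ex} gives examples. The proofs are in Appendix~\ref{sec:proofs}.

\section{Main results}

We write $|\cdot|$ for the Euclidean norm of a vector and for the Frobenius norm of a $p\times p$ matrix. For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Methodology}\label{sec:method}

Let $X_1,\dots,X_n$ be i.i.d.\ from \eqref{eq:model}, and put $R_i=\xi_i^2/p$. Tyler's estimator is the solution of
\[
\hat\Sigma=\frac pn\sum_{i=1}^n\frac{X_iX_i^\top}{X_i^\top\hat\Sigma^{-1}X_i},\qquad\tr\hat\Sigma=p .
\]
Define
\[
u_i=\frac{\hat\Sigma^{-1/2}X_i}{|\hat\Sigma^{-1/2}X_i|},\qquad
t_i=\frac{p}{X_i^\top\hat\Sigma^{-1}X_i},\qquad
y_i=\frac{t_i}{\bar t}-1,\qquad
K=\big((u_i^\top u_j)^2\big)_{i,j\le n},
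\]
where $\bar t$ is the average of the $t_i$. The pair $(y,K)$ is unchanged by invertible linear maps of the data, so its law does not depend on $\Sigma$. Since $\sum_iu_iu_i^\top=(n/p)I$, we have $K\one=(n/p)\one$. Hence $K$ preserves the space $\one^\perp$, which contains $y$.

We use reciprocal distances because of an exact identity. If $\Sigma=I$ and $H=\hat\Sigma-I$, then
\begin{equation}\label{eq:t}
t_i=\frac{1+g_i}{R_i},\qquad g_i=u_i^\top Hu_i .
\end{equation}
So $y$ is approximately the sum of white noise with variance $v$ and a vector $g$ that is linear in $H$. We will show that, given the $u_i$, quadratic forms in $g$ behave as if $g$ were centered normal with covariance
\[
V=\frac2nK+\frac{2p}{n^2}K^2\qquad\text{on }\one^\perp .
\]
The second term is small, but omitting it can cause a bias as large as the standard error.

For $a>0$, let $W_a=(a+V)^{-2}$ on $\one^\perp$ and $W_a\one=0$. Put
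\[
T(a)=\frac{y^\top W_ay-\tr(W_aV)}{\tr W_a},\qquad T(0)=\lim_{a\downarrow0}T(a).
\]
With the pilot estimate $\tilde v=\max\{T(0),0\}$, our estimators are
\[
\hat v=T(\tilde v)-\frac2n\sum_{i=1}^ny_i^3\cdot1\{\tilde v>n^{-9/8}\},\qquad
\hat\theta_n=\frac{p}{p+2}(1+\hat v).
\]
The cubic term converts the variance of $1/R_i$ into that of $R_i$. The squared standard error is estimated by $\hat\sigma_n^2=2/\tr W_{\tilde v}$, again understood as a limit if $\tilde v=0$.

\subsection{Consistency and asymptotic normality}\label{sec:clt}

All parameters may depend on $n$. We make two assumptions, neither of which involves $\Sigma$.

\begin{assum}\label{as1}
As $n\to\infty$, the ratio $\alpha=n/d$ stays bounded away from $0$ and $\infty$, and $|n-d|\ge p^{1+\epsilon}$ for some fixed $\epsilon>0$.
\end{assum}

\begin{assum}\label{as2}
$\xi^2/p=1+\sqrt v\,Z$, where $\E Z=0$, $\E Z^2=1$, $\E Z^8=O(1)$ and $pv\to0$.
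\end{assum}

Assumption~\ref{as1} allows $\alpha\to1$. Assumption~\ref{as2} is the case $\tau=0$, and it puts no lower bound on $v$.

Let $F_\alpha$ be the Marchenko--Pastur law with mean $1$ and variance $\alpha$. It has a density on $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$ and an atom of mass $(1-1/\alpha)_+$ at zero. Define
\begin{equation}\label{eq:sigma}
\sigma_n^2(v)=\frac2n\left\{\int\frac{dF_\alpha(\lambda)}{(v+2\lambda/n)^2}\right\}^{-1}
=\frac8{n^3}\cdot\frac{\Delta q^2}{q+\alpha},
\end{equation}
where
\begin{equation}\label{eq:q}
\rho=\frac{nv}2,\qquad\Delta=\sqrt{(1-\alpha)^2+2(1+\alpha)\rho+\rho^2},\qquad q=\frac{\rho+1-\alpha+\Delta}2 .
\end{equation}

\begin{theorem}\label{thm1}
Under Assumptions~\ref{as1} and~\ref{as2},
\[
\hat\theta_n-\theta=O_p\{\sigma_n(v)\}.
\]
If $\sigma_n(v)=0$, that is, if $v=0$ and $n>d$, then $\hat\theta_n=\theta$ almost surely.
\end{theorem}

\begin{theorem}\label{thm2}
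Under Assumptions~\ref{as1} and~\ref{as2}, suppose that either
\begin{itemize}
\item[(i)] $\E Z^4\to3$ and $\sigma_n(v)>0$, or
\item[(ii)] $n<d$ and $v=O\{\sigma_n(0)\}$.
\end{itemize}
Then
\[
\frac{\hat\theta_n-\theta}{\sigma_n(v)}\tod N(0,1),\qquad\frac{\hat\sigma_n}{\sigma_n(v)}\topr1 .
\]
\end{theorem}

The fourth moment condition in Case (i) is the one that underlies \eqref{eq:zxw}. Let $\Phi$ be the standard normal distribution function and $z_\gamma=\Phi^{-1}(1-\gamma)$. In both cases, $\hat\theta_n\pm z_{\gamma/2}\hat\sigma_n$ is a confidence interval of asymptotic level $1-\gamma$.

\begin{remark}
Formula \eqref{eq:sigma} has three limiting forms:
\[
\sigma_n^2(v)\sim
\begin{cases}
(2/n-2/d)^3, & n<d\text{ and }nv=o\{(1-\alpha)^2\},\\
2v^2/(n-d), & n>d\text{ and }nv=o\{(1-\alpha)^2\},\\
2v^2/n, & nv\to\infty .
\end{cases}
\]
The last is the variance obtained in Case (i) from the true radii. In the second regime, the unknown covariance matrix costs exactly $d$ observations. In the first, it creates an error that does not vanish with $v$. The transition is visible only through the weights. At $v=0$, the statistic $T$ with identity weights has asymptotic variance $2n^{-2}\tr V^2\ge\{8+o(1)\}n^{-3}$ for every $\alpha$, by Step 2 of Appendix~\ref{sec:upper}.
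\end{remark}

\subsection{Optimality}\label{sec:opt}

The variance \eqref{eq:sigma} cannot be improved, even if $\Sigma$ is known to be close to $I$ and the radial law is known up to $v$. Let $\mathcal P_n(v)$ be the set of distributions \eqref{eq:model} in which $\|\Sigma-I\|\le p^{-1/4}$ and $\xi^2/p$ is log-normal with mean $1$ and variance $v$. For $v=0$ this means $\xi^2=p$.

\begin{theorem}\label{thm3}
Let Assumption~\ref{as1} hold and fix $h>0$.
\begin{itemize}
\item[(i)] Suppose that $pv_n\to0$ and $\sigma_n=\sigma_n(v_n)>0$. With the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{v_n\le v\le v_n+h\sigma_n}\ \sup_{P\in\mathcal P_n(v)}
\E_P\min\Big\{\frac{(\check\theta-\theta)^2}{\sigma_n^2},h^2\Big\}\ge\frac1{1+4\pi^2/h^2}.
\]
For $\hat\theta_n$, the upper limit of this maximal risk is at most $1$, even when $\Sigma$ is unrestricted.
\item[(ii)] Suppose that $n<d$, and put $\sigma_n=(2/n-2/d)^{3/2}$. If tests $\phi_n$ satisfy $\limsup_n\sup_{P\in\mathcal P_n(0)}\E_P\phi_n\le\gamma$ with $\gamma\in(0,1)$, then
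\[
\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_n(h\sigma_n)}\E_P\phi_n\le\Phi(h-z_\gamma).
\]
The test that rejects when $\hat v>z_\gamma\sigma_n$ has asymptotic level $\gamma$. It attains this power at $v=h\sigma_n$ for every $\Sigma$ and every radial law satisfying Assumption~\ref{as2}.
\end{itemize}
\end{theorem}

The two bounds in (i) meet as $h\to\infty$, so $\hat\theta_n$ is locally asymptotically minimax.

\subsection{Examples}\label{sec:ex}

\begin{example}[Data on an ellipsoid]
Consider testing $v=0$. If $n\sim d/2$, the detection boundary is $\sigma_n(0)\sim8p^{-3}$. If $d-n\asymp p^{1+\epsilon}$ with $0<\epsilon<1$, it is of order $p^{-(9-3\epsilon)/2}$. Thus the last few observations before the threshold improve the resolution by a power of $p$.
\end{example}

\begin{example}[Pearson type II distribution]
Let $\xi^2/(p+2b)\sim\mathrm{Beta}(p/2,b)$ with $1\le b=o(p)$. Then
\[
v=\frac{4b}{p(p+2b+2)},
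\]
and Assumption~\ref{as2} holds because the beta density is log-concave. For $b=1$ we get the uniform distribution in a solid ellipsoid. Here $v\sim4/p^2$ has the same order as the error suggested by \eqref{eq:zxw}, while Theorem~\ref{thm1} gives $\hat v/v=1+O_p(1/p)$. If $b\to\infty$, then $\E Z^4\to3$ and the confidence interval is valid as well.
\end{example}

\begin{example}[Kotz-type distribution]
Let $\xi^2/p$ be gamma distributed with mean $1$ and shape $\vartheta$, where $\vartheta/p\to\infty$. Then $v=1/\vartheta$ and $\E Z^4=3+6/\vartheta$, so Case (i) applies. For $n=2d$ and $\vartheta=d$, formula \eqref{eq:sigma} gives $\sigma_n^2(v)=4(\sqrt2-1)\cdot2v^2/n$. Not knowing $\Sigma$ raises the variance by about $66\%$.
\end{example}

\section{Conclusions}

We have determined the local minimax variance and the minimax power for the kurtosis near its lower bound when $n\asymp p^2$. Both are governed by the spectrum of the squared inner products of the standardized directions. Three limitations remain. First, the center is taken as known, unlike in \citet{zxw}. The lower bounds remain valid for an unknown center, but we have not proved that they are then attained. Second, the window $|n-d|\le p^{1+o(1)}$ is not covered. Third, our optimality is in the minimax sense, and a particular radial law that is far from normal may allow better estimation.

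\appendix
\numberwithin{equation}{section}
\section{Proofs and supporting lemmas}\label{sec:proofs}

Assumption~\ref{as1} holds throughout, so $n\asymp p^2$. The letter $C$ denotes a constant and $\ell$ a bound of the form $C\log^Cp$. Both may change from line to line. An event has \emph{overwhelming probability} if its complement has probability $O(p^{-k})$ for every $k$. Let $\Sz$ be the $(d-1)$-dimensional space of symmetric traceless matrices, with inner product $\langle A,B\rangle=\tr AB$. By rotation invariance, an orthonormal basis $(E_k)$ of $\Sz$ satisfies $\sum_kE_k^2=(d-1)I/p$.

We use the following known results.
\begin{itemize}
\item If $n>p$ and every $p$ of the observations are linearly independent, Tyler's equation has a solution that is unique up to scale. It maximizes $(\det\Sigma)^{-n/2}\prod_i(X_i^\top\Sigma^{-1}X_i)^{-p/2}$ \citep{kt}.
\item Let $Y$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $1$, with $\E Y=\mu I$. Then $P(\|Y/\mu-I\|\ge t)\le2me^{-\mu t^2/3}$ for $0\le t\le1$, and $P(\|Y\|\ge t)\le m(e\mu/t)^t$ for $t\ge e\mu$ \citep{tropp}.
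\item If the Fisher information of a regular model is at most $\mathcal I$ on an interval of length $l$, then the Bayes quadratic risk for the squared cosine prior on that interval is at least $(\mathcal I+4\pi^2/l^2)^{-1}$. This is the van Trees inequality \citep{gl}.
\end{itemize}

Put $m_k(\rho)=\int(\lambda+\rho)^{-k}dF_\alpha(\lambda)$. The Marchenko--Pastur equation is
\begin{equation}\label{eq:mp}
1/m_1=\rho+1-\alpha+\alpha\rho m_1 .
\end{equation}
In the notation of \eqref{eq:q}, it gives $m_1=1/q$ and, after differentiation, $m_2=(q+\alpha)/(\Delta q^2)$. This proves the second equality in \eqref{eq:sigma}.

\begin{lemma}\label{lem:spec}
Let $U_1,\dots,U_n$ be i.i.d.\ uniform on the sphere, and let $Y$ be any random matrix with $\|Y-I\|\topr0$. Put $u_i=YU_i/|YU_i|$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $((u_i^\top u_j)^2)$. For every deterministic $\rho=\rho_n\ge0$, with $\rho>0$ if $n>d$,
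\[
\frac{\sum_j(\lambda_j+\rho)^{-2}}{nm_2(\rho)}\topr1,\qquad\frac{(\lambda_n+\rho)^{-2}}{nm_2(\rho)}\topr0 .
\]
\end{lemma}

\begin{proof}
Let $\beta_i=(1-1/p)^{-1/2}(U_iU_i^\top-I/p)\in\Sz$, and let $\Gamma$ be the Gram matrix of the $\beta_i$. The Gram matrix of the $U_iU_i^\top$ is $(1-1/p)\Gamma+\one\one^\top/p$, so its eigenvalues interlace with those of $(1-1/p)\Gamma$. Replacing $U_i$ by $u_i$ multiplies the map $a\mapsto\sum a_iU_iU_i^\top$ on both sides by operators of the form $I+O(\|Y-I\|)$. This multiplies every eigenvalue by $1+O(\|Y-I\|)$. It therefore suffices to prove both claims for $\Gamma$.

The $\beta_i$ are unit vectors with $\E\beta_i\otimes\beta_i=I/(d-1)$. For a symmetric operator $M$ on $\Sz$, the gradient of $\langle\beta_i,M\beta_i\rangle$ in $U_i$ has norm at most $C|M\beta_i|$. The Poincar\'e inequality on the sphere bounds the variance by $C\|M\|_F^2/(pd)$. The centered form is the restriction of a homogeneous quartic polynomial, so Gaussian hypercontractivity gives
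\begin{equation}\label{eq:conc}
\big\|\langle\beta_i,M\beta_i\rangle-\tr M/(d-1)\big\|_{L^k}\le C_k\sqrt p\,\|M\|_F/d\qquad(k\ge2).
\end{equation}

\emph{The first moment.} Let $\rho>0$, $G=(\Gamma+\rho)^{-1}$, $x=\rho\tr G$ and $S_i=\sum_{j\ne i}\beta_j\otimes\beta_j$. The Schur complement formula gives
\[
1/G_{ii}=\rho+\langle\beta_i,M_i\beta_i\rangle,\qquad M_i=\rho(S_i+\rho)^{-1}.
\]
Here $0\preceq M_i\preceq I$, and interlacing shows that $x+d-n-1\le\tr M_i\le x+d-n$. Also $x+(d-n)_+\ge|n-d|\ge p^{1+\epsilon}$. By \eqref{eq:conc}, with overwhelming probability, for all $i$,
\[
d/G_{ii}=\rho d+x+d-n+\eta_i,\qquad|\eta_i|\le Cp^{-\epsilon/4}\{x+(d-n)_+\}.
\]
Taking harmonic means, $nd\rho/x=\rho d+x+d-n+\eta$, where $\eta$ obeys the same bound. By \eqref{eq:mp}, $x_*=n\rho m_1(\rho)$ solves this equation with $\eta=0$. Subtraction gives
\[
|x_*/x-1|\,(x+nd\rho/x_*)=|\eta| .
\]
Since $nd\rho/x_*\ge(d-n)_+$, we obtain $\tr G/\{nm_1(\rho)\}\topr1$.

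\emph{The case $n>d$, or $\rho\ge\rho_\delta:=\delta(1-\alpha)^2$ for a fixed $\delta>0$.} We have $\rho\le q\le\Delta$ and $\alpha\rho/q=q-\rho+\alpha-1$. Hence
\[
\frac{\rho m_2}{m_1}=\frac{\rho(q+\alpha)}{\Delta q}\ge\max\Big\{\frac{\rho(\rho+\alpha)}{\Delta^2},\frac{\alpha-1}\Delta\Big\},
\]
which is bounded away from zero in this case. For $\lambda\ge0$ and $t>0$, the quotient $\{(\lambda+\rho)^{-1}-(\lambda+\rho+t\rho)^{-1}\}/(t\rho)$ is within a factor $1+t$ of $(\lambda+\rho)^{-2}$. Apply the first moment result at $\rho$ and at $(1+t)\rho$, and then let $t\to0$. This proves the first claim.

The second claim follows if $n\rho^2m_2(\rho)\to\infty$. For $n>d$, the atom of $F_\alpha$ gives $n\rho^2m_2\ge n-d$. For $n<d$, the support of $F_\alpha$ lies above $(1-\alpha)^2/4$, so
\begin{equation}\label{eq:m2}
m_2(\rho_\delta)\ge(1+4\delta)^{-2}m_2(0),\qquad m_2(0)=(1-\alpha)^{-3}.
\end{equation}
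As $\rho^2m_2(\rho)$ is increasing, $n\rho^2m_2(\rho)\ge\delta^2(1+4\delta)^{-2}n(1-\alpha)\to\infty$.

\emph{The case $n<d$ and $\rho=o\{(1-\alpha)^2\}$.} By passing to subsequences, this is the only case left. The matrix $\Gamma$ is almost surely invertible. At $\rho=0$ the Schur formula holds with $M_i$ the projection onto $\ker S_i$, which has rank $d-n$. By \eqref{eq:conc}, there is an event $\cE$ of overwhelming probability on which $(\Gamma^{-1})_{ii}=\{1+o(1)\}/(1-\alpha)$ uniformly in $i$. Let $S_i^+$ be the pseudoinverse of $S_i$. Block inversion and interlacing give
\[
(\Gamma^{-2})_{ii}=(\Gamma^{-1})_{ii}^2\{1+\langle\beta_i,S_i^+\beta_i\rangle\},\qquad\tr S_i^+\le\tr\Gamma^{-1}.
\]
Thus $\cE$ is contained in an event $\{\tr S_i^+\le(1+o(1))n/(1-\alpha)\}$, which is independent of $\beta_i$. It follows that
\[
\E(1_\cE\tr\Gamma^{-2})\le\{1+o(1)\}\frac n{(1-\alpha)^2}\Big(1+\frac\alpha{1-\alpha}\Big)=\{1+o(1)\}nm_2(0).
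\]
On the other hand, for each fixed $\delta$ and large $n$,
\[
\tr\Gamma^{-2}\ge\tr(\Gamma+\rho)^{-2}\ge\tr(\Gamma+\rho_\delta)^{-2}\ge\{(1+4\delta)^{-2}-o_p(1)\}nm_2(0),
\]
by the previous case and \eqref{eq:m2}. A nonnegative variable that is at least $1-o_p(1)$ and has mean at most $1+o(1)$ tends to $1$ in probability. This proves the first claim. For the second, use
\[
\lambda_{\min}(\Gamma)^{-2}\le\rho_\delta^{-2}+\tr\Gamma^{-2}-\tr(\Gamma+\rho_\delta)^{-2}
\]
and let $\delta\to0$.
\end{proof}

Until the end of Appendix~\ref{sec:upper} we take $\Sigma=I$, which is no loss of generality. Write $\Omega=\hat\Sigma=I+H$, and let $u=(u_i)$ be as in Section~\ref{sec:method}. Define $\cA:\Sz\to\mR^n$ by $(\cA E)_i=u_i^\top Eu_i$, and put $J=I+(p/n)\cA^*\cA$. Then
\[
g=\cA H,\qquad\cA^*\one=0,\qquad K=\cA\cA^*+\one\one^\top/p,\qquad V=\frac2n\cA J\cA^* .
\]

\begin{lemma}\label{lem:tyler}
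(i) With overwhelming probability, $\|H\|\le r:=p^{-1/2}\log p$ and $\|\cA\|\le2\log p$.

(ii) Given $u$, the matrix $H$ has a Lebesgue density on $\{H\in\Sz:I+H\succ0\}$, namely
\[
\pi(H)\propto\det(I+H)^{(n-p-1)/2}\prod_i(1+g_i)^{-p/2}.
\]
\end{lemma}

\begin{proof}
(i) Let $S=(p/n)\sum U_iU_i^\top$. By the matrix Chernoff bounds, $\|S-I\|\le r/8$ and $\|\Gamma\|\le\log^2p$ with overwhelming probability. On this event, consider $E\in\Sz$ with $\|E\|\le r/2$, and put
\[
f_i=U_i^\top EU_i,\qquad S(E)=\frac pn\sum_i\frac{U_iU_i^\top}{1+f_i}.
\]
Then $|f|\le|E|\log p\le\log^2p$. Separating the traceless and scalar parts,
\[
\|S(E)-S\|\le\frac{2p}n\Big(\log p+\frac{\sqrt n}p\Big)|f|=o(r).
\]
So $E\mapsto pS(E)^{-1}/\tr S(E)^{-1}-I$ maps the ball $\|E\|\le r/2$ continuously into itself. By Brouwer's theorem it has a fixed point. There $S(E)=(I+E)^{-1}$, because the two matrices are proportional and $\tr\{(I+E)S(E)\}=p$. Thus $S(E)$ solves Tyler's equation, $\Omega=pS(E)/\tr S(E)$, and $\|H\|\le r$.

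The entries of $K$ are nonnegative, so its largest eigenvalue is its row sum $n/p$, and $\|\cA\|^2=\lambda_2(K)$. The first paragraph of the previous proof gives $\lambda_2(K)\le\{1+O(r)\}\|\Gamma\|$.

(ii) For this argument, normalize Tyler's estimator $\Omega(U)$ of $U=(U_i)$ by $\det\Omega=1$. The group $SL_p$ acts by $A\cdot U=(AU_i/|AU_i|)$, and $\Omega(A\cdot U)=A\Omega(U)A^\top$. This action carries the density $f_\Omega(U)=\prod_i(U_i^\top\Omega^{-1}U_i)^{-p/2}$ to $f_{A\Omega A^\top}$. Hence the measure $\nu(dU)=f_{\Omega(U)}(U)\,dU$ is invariant.

Adjoin a uniform rotation $O$, and consider the map
\[
(U,O)\mapsto(A,A^{-1}\cdot U),\qquad A=\Omega(U)^{1/2}O .
\]
It is a bijection onto $SL_p\times\{U':\Omega(U')=I\}$. Multiplying $A$ on the left by $A_0$ replaces $U$ by $A_0\cdot U$ and multiplies $O$ by a rotation that depends only on $A_0$ and $U$. This preserves $\nu(dU)\,dO$. The image measure is therefore left invariant in $A$, and it is finite when $A$ is restricted to a compact set. So it is the product of a Haar measure and a measure in $U'$.

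Under Haar measure, $\Omega=AA^\top$ has the invariant measure and $O$ is independent of it. Since $u=O\cdot U'$, the image of $\nu$ under $U\mapsto(\Omega,u)$ is a product measure whose first factor is invariant. Now $f_\Omega(U)=\prod_i(u_i^\top\Omega u_i)^{p/2}$. Hence, given $u$, the density of $\Omega$ with respect to the invariant measure is proportional to the scale-free function $(\det\Omega)^{n/2}\prod_i(u_i^\top\Omega u_i)^{-p/2}$. Under the normalization $\tr\Omega=p$, the invariant measure is $(\det\Omega)^{-(p+1)/2}dH$.
\end{proof}

Call $u$ \emph{regular} if $\|\cA\|\le2\log p$ and $P(\|H\|>r\mid u)\le p^{-20}$. By Lemma~\ref{lem:tyler} and Markov's inequality, this holds with probability tending to one. Let $\chi(H)=\min\{1,(2-\|H\|/r)_+\}$, and write $\Ex(\cdot)=\E(\chi\,\cdot\mid u)$. For regular $u$, on the support of $\chi$,
\begin{equation}\label{eq:size}
|H|+|g|\le\ell,\qquad\max_i|g_i|\le\|H\|\le\ell p^{-1/2},\qquad\|J-I\|\le\ell/p .
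\end{equation}

\begin{lemma}\label{lem:stein}
Condition on a sequence of regular $u$. For $A\in\Sz$ and a symmetric operator $M$ on $\Sz$, put $F_M=n\langle H,MH\rangle-2\tr(JM)$. Then:
\begin{itemize}
\item[(i)] $\Ex\langle A,H\rangle^4\le C|A|^4/n^2$ and $\Ex(\sum_ig_i^3)^2\le\ell p^{-3}$;
\item[(ii)] $\Ex|F_M|\le C\|M\|_F$;
\item[(iii)] if $\|M\|_F\le1$ and $\|M\|\to0$, then $\Ex e^{\mathrm itF_M}-e^{-4t^2\|M\|_F^2}\to0$ for every real $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Define a symmetric operator $\cT$ on $\Sz$, depending on $H$, by
\[
\cT A=\tfrac12(\Omega A+A\Omega)-\langle H,A\rangle\Omega/p .
\]
Then $\cT=I+L_H-H\otimes H/p$, where $\langle B,L_HA\rangle=\tr(AHB)$. For fixed $A$, the vector field $H\mapsto\cT A$ has divergence
\[
\sum_k\tr(AE_k^2)-\frac dp\langle H,A\rangle=-\frac{p+1}2\langle H,A\rangle .
\]
Also $\tr(\Omega^{-1}\cT A)=-\langle H,A\rangle$. Using $\cA^*\one=0$, we obtain the exact identity
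\[
\dv(\pi\,\cT A)=-\frac n2\langle\tilde H,A\rangle\,\pi,\qquad
\tilde H=H-\frac pn\cT\cA^*\frac g{1+g},
\]
where functions of $g$ act coordinatewise. By \eqref{eq:size}, on the support of $\chi$,
\[
\|\cT J-I\|\le\ell p^{-1/2},\qquad|J\tilde H-H|\le\ell p^{-3/2}.
\]
Let $B(H)$ be a smooth vector field with derivative $DB$. Integrating by parts against $\chi JB$ gives
\begin{equation}\label{eq:stein}
\Ex\langle H,B\rangle=\frac2n\Ex\tr(\cT J\,DB)+O(\ell p^{-3/2})\,\Ex|B|+O(p^{-20})\sup_{\chi>0}|B| .
\end{equation}
The last term comes from the gradient of $\chi$. By homogeneity, assume that $|A|\le1$ and $\|M\|_F\le1$.

(i) Take $B=\langle A,H\rangle^3A$. Then $x=\Ex\langle A,H\rangle^4$ satisfies $x\le Cx^{1/2}/n+\ell p^{-3/2}x^{3/4}+\ell p^{-20}$, so $x\le C/n^2$.

Next let $F=\sum g_i^3$ and $B=F\cA^*g^2$. Then $\langle H,B\rangle=F^2$, $|\cA^*g^2|\le\ell p^{-1/2}$, and
\[
DB=2F\cA^*\diag(g)\cA+3(\cA^*g^2)\otimes(\cA^*g^2).
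\]
The matrices $a_i=u_iu_i^\top-I/p$ have equal norms and $\sum g_i=0$. Therefore
\[
\tr\{\cT J\cA^*\diag(g)\cA\}=\sum_ig_i\langle a_i,(\cT J-I)a_i\rangle=O(\ell p^{1/2}).
\]
Now \eqref{eq:stein} gives $\Ex F^2\le\ell p^{-3/2}\Ex|F|+\ell p^{-3}$, which proves (i).

(ii) Taking $B=M^2H$ shows in the same way that $\Ex|MH|^2\le C/n$. Since $\|L_H\|_F^2\le\sum_k|HE_k|^2\le p|H|^2$, the linear functional $H\mapsto\tr(L_HJM)$ has norm at most $2\sqrt p$. By (i),
\[
\Ex|\tr(\cT JM)-\tr(JM)|\le C\sqrt{p/n}+\ell/p\to0 .
\]
Let $\psi$ be smooth and bounded, with bounded derivative. Taking $B=n\psi(F_M)MH$ in \eqref{eq:stein} gives
\begin{equation}\label{eq:stein2}
\Ex F_M\psi(F_M)=4n\,\Ex\psi'(F_M)\langle MH,\cT JMH\rangle+o(1)\sup|\psi| .
\end{equation}
The right side is bounded. The choice $\psi(x)=x/\sqrt{1+x^2}$ proves (ii).

(iii) Apply (ii) to $M^2$, noting that $\|M^2\|_F\le\|M\|\to0$. This gives $\Ex\big|n|MH|^2-2\|M\|_F^2\big|\to0$. With $\psi(x)=e^{\mathrm itx}$ in \eqref{eq:stein2}, the function $\varphi(t)=\Ex e^{\mathrm itF_M}$ satisfies $\varphi'(t)=-8t\|M\|_F^2\varphi(t)+o(1)$, uniformly for bounded $t$. Since $\varphi(0)\to1$, the claim follows.
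\end{proof}

\subsection{Proofs of Theorems \ref{thm1} and \ref{thm2}}\label{sec:upper}

Let $c$ be the smallest eigenvalue of $V$ on $\one^\perp$, and let $\bar W=\lim_{a\downarrow0}W_a/\|W_a\|$. If $n<d$, then $\bar W=c^2V^{-2}$. If $n>d$, then $c=0$ and $\bar W$ is the projection onto $\ker\cA^*\cap\one^\perp$, whose rank is at least $n-d$. In particular, if $v=0$ and $n>d$, then $y=\cA H$ and $T(0)=0$, so $\hat v=0$.

From now on let $\sigma_n=\sigma_n(v)>0$. For regular $u$, the eigenvalues of $V$ are $\{2+o(1)\}\lambda_j(K)/n$ for $j\ge2$. Apply Lemma~\ref{lem:spec} at $\rho=nv/2$, and also at $\rho=0$ if $n<d$. It shows that, on sets of regular $u$ whose probability tends to one,
\begin{equation}\label{eq:facts}
\tr W_v\sim2/\sigma_n^2,\qquad\sigma_n=o(v+c),\qquad\tr\bar W\to\infty .
\end{equation}
It suffices to argue conditionally on an arbitrary sequence $u$ from these sets. The radii are independent of $(u,H)$. Since $\tr K=n$ and $\tr W_v\le n(v+c)^{-2}$, we also have
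\begin{equation}\label{eq:facts2}
c\le C/n,\qquad(v+c)/\sqrt n\le C\sigma_n .
\end{equation}

\medskip\noindent\emph{Step 1: the radii.} Replace $R_i$ by $1$ whenever $|R_i-1|>1/2$. This changes the sample with probability $O(nv^4)=o(1)$. For the modified radii, put
\[
\zeta_i=\frac{R_i^{-1}}{\E R_i^{-1}}-1,\qquad w=\E\zeta_i^2,\qquad e_i=R_i-1.
\]
The expansion $R_i^{-1}=1-e_i+e_i^2+O(|e_i|^3)$ gives $w=v-2\E e_i^3+O(v^2)$ and $\E\zeta_i^3=-\E e_i^3+O(v^2)$. Hence
\begin{equation}\label{eq:zeta}
v=w-2\E\zeta_i^3+O(v^2),\qquad\E\zeta_i^4=v^2\{\E Z^4+o(1)\},\qquad\E\zeta_i^8\le Cv^4 .
\end{equation}
Let $D=I+\diag(g)$ and $x=g+D\zeta$. By \eqref{eq:t} and $\sum g_i=0$,
\begin{equation}\label{eq:yx}
y=\frac{x-\bar x\one}{1+\bar x},\qquad\bar x=O_p(\sqrt{v/n}).
\end{equation}

\medskip\noindent\emph{Step 2: fixed weights.} Let $W$ be a function of $V$ on $\one^\perp$, with $W\one=0$. Define
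\[
Q(W)=x^\top Wx-\tr\{W(w+V)\},\qquad\cN(W)=\sqrt2\,\|W(v+V)\|_F .
\]
We claim that
\begin{equation}\label{eq:Q}
\Ex|Q(W)|\le C\cN(W).
\end{equation}
We also claim that, in Cases (i) and (ii) of Theorem~\ref{thm2},
\begin{equation}\label{eq:Qclt}
Q(W)/\cN(W)\tod N(0,1)\qquad\text{if }\|W(v+V)\|=o\{\cN(W)\}.
\end{equation}
Normalize $\cN(W)=1$, and put $b=DWg$ and $A=DWD$. Then $Q(W)=Q_1+Q_2+Q_3$, where
\[
Q_1=g^\top Wg-\tr WV,\quad Q_2=2b^\top\zeta+\zeta^\top A\zeta-w\tr A,\quad Q_3=w\sum_iW_{ii}(2g_i+g_i^2).
\]
We have $Q_1=F_M$ with $M=\cA^*W\cA/n$, and $8\|M\|_F^2=\{2+o(1)\}\|WV\|_F^2$. Since $v\|W\|_F\le1$, Lemma~\ref{lem:stein}(i) and \eqref{eq:size} give $\Ex|Q_3|\le\ell p^{-1/2}$. Given $H$, the term $Q_2$ has mean zero and variance
\begin{equation}\label{eq:var}
4w|b|^2+2w^2\|A\|_F^2+4\E\zeta_1^3\sum_ib_iA_{ii}+(\E\zeta_1^4-3w^2)\sum_iA_{ii}^2 .
\end{equation}
On the support of $\chi$ this is at most $C(v|Wg|^2+1)$. Lemma~\ref{lem:stein}(ii) gives
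\begin{equation}\label{eq:Wg}
v\,\Ex\big||Wg|^2-\tr W^2V\big|\le Cv\|W^2V\|_F\le C\|W(v+V)\| .
\end{equation}
As $v\tr W^2V\le1$, these bounds prove \eqref{eq:Q}.

Now assume that $\|W(v+V)\|\to0$. By \eqref{eq:Wg}, the first two terms of \eqref{eq:var} add up to $4v\tr W^2V+2v^2\tr W^2+o_p(1)$. The third term is a bounded multiple of $v^{3/2}\sum_i(Wg)_iW_{ii}+o_p(1)$. By Lemma~\ref{lem:stein}(i), this linear form in $H$ has second moment at most $Cv^3\|W^2V\|\|W\|_F^2\to0$. The fourth term tends to zero in Case (i) by \eqref{eq:zeta}. In Case (ii), \eqref{eq:facts} gives $v=O(\sigma_n)=o(v+c)$, so $v\|W\|_F\to0$ and the same conclusion holds. Lemma~\ref{lem:stein}(i) also gives
\[
v^2\,\Ex\sum_ib_i^4\le Cv^2\|W^2V\|_F^2\to0 .
\]

Given $H$, the variable $Q_2$ is affine in each pair $(\zeta_i,\zeta_i^2-w)$. Replace these pairs one at a time by Gaussian pairs with the same covariance, as in Lindeberg's method. A third order Taylor expansion bounds the total change in the characteristic function, at a fixed argument, by
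\[
C\sum_i\Big(vb_i^2+v^2\sum_jA_{ij}^2\Big)^{3/2}\le C\big(\sqrt v\max_i|b_i|+v\|A\|\big)\big(v|b|^2+v^2\|A\|_F^2\big)\topr0 .
\]
The result is a Gaussian polynomial of degree two with variance \eqref{eq:var}. Its quadratic part has operator norm at most $2w\|A\|\to0$, so diagonalization shows that it is asymptotically normal. The variance is asymptotically free of $H$, so $Q_2$ is asymptotically independent of $Q_1$. By Lemma~\ref{lem:stein}(iii), $Q_1$ is asymptotically normal too. The variances add up to
\[
2\|WV\|_F^2+4v\tr W^2V+2v^2\tr W^2+o(1)=1+o(1),
\]
which proves \eqref{eq:Qclt}.

Finally, if $W\succeq0$, then \eqref{eq:Q} and the Cauchy--Schwarz inequality give $x^\top Wx=O_p\{\sqrt n\,\cN(W)\}$. By \eqref{eq:yx},
\begin{equation}\label{eq:yy}
y^\top Wy-x^\top Wx=O_p(\sqrt{v/n})\,x^\top Wx=o_p\{\cN(W)\}.
\end{equation}

\medskip\noindent\emph{Step 3: estimated weights.} Since $\bar W(v+V)^2\preceq(v+c)^2I$, we have $\cN(\bar W)^2\le2(v+c)^2\tr\bar W$. By \eqref{eq:Q} and \eqref{eq:yy},
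\[
T(0)-w=O_p\{(v+c)(\tr\bar W)^{-1/2}\}.
\]
Also $w=v\{1+o(1)\}$. So for some $\delta_n\to0$, with probability tending to one, $\tilde v$ lies in
\[
I_n=\{a\ge0:|a-v|\le\delta_n(v+c)\}.
\]
For $a\in I_n$, the eigenvalues of $W_a$ are those of $W_v$ multiplied by $1+O(\delta_n)$. This proves $\hat\sigma_n/\sigma_n\topr1$, and it shows that \eqref{eq:yy} holds for $W_a$ uniformly on $I_n$. Moreover, $\cN(\partial_aW_a)\le C\cN(W_v)/(v+c)$. Since $Q$ is linear, \eqref{eq:Q} gives
\[
\Ex\sup_{a\in I_n}|Q(W_a)-Q(W_v)|\le\int_{I_n}\Ex|Q(\partial_aW_a)|\,da\le C\delta_n\cN(W_v).
\]
As $\cN(W_v)^2=2\tr W_v$, we conclude that
\begin{equation}\label{eq:T}
\frac{T(\tilde v)-w}{\sigma_n}=\frac{Q(W_v)}{\cN(W_v)}+o_p(1).
\end{equation}
The condition in \eqref{eq:Qclt} holds for $W_v$, because $\|W_v(v+V)\|/\cN(W_v)\le C\sigma_n/(v+c)\to0$.

\medskip\noindent\emph{Step 4: the cubic term.} By \eqref{eq:size} and $\sum g_i=0$, on the support of $\chi$,
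\begin{align*}
\E\Big(\frac1n\sum_ix_i^3\Bigm|H\Big)&=\E\zeta_1^3+\frac1n\sum_ig_i^3+O(\ell v/n),\\
\var\Big(\frac1n\sum_ix_i^3\Bigm|H\Big)&\le\frac C{n^2}\sum_i(vg_i^4+v^3)\le\frac{\ell v}{pn^2}+\frac{Cv^3}n .
\end{align*}
By \eqref{eq:yx}, passing from $x$ to $y$ changes the average cube by $O_p\{\sqrt{v/n}\,(v+\ell/n)\}$. Use Lemma~\ref{lem:stein}(i) together with $v\le1/p$ and $\sqrt{v/n}\le v+1/n$. This gives
\begin{equation}\label{eq:cube}
\frac1n\sum_iy_i^3-\E\zeta_1^3=O_p\Big(\ell n^{-1/4}\,\frac{v+1/n}{\sqrt n}\Big).
\end{equation}
Suppose that $\tilde v\in I_n$. If $\tilde v>n^{-9/8}$, then $1/n\le2n^{1/8}(v+c)$, so \eqref{eq:cube} is $o_p(\sigma_n)$ by \eqref{eq:facts2}. If $\tilde v\le n^{-9/8}$, then $v\le n^{-9/8}+\delta_n(v+c)$. This forces $v=o(1/n)$, so $\E\zeta_1^3=O(v^{3/2})=o(\sigma_n)$. In both cases
\[
\hat v=T(\tilde v)-2\E\zeta_1^3+o_p(\sigma_n).
\]
Since $v\sqrt n\to0$, we also have $v^2=o(\sigma_n)$. By \eqref{eq:zeta} and \eqref{eq:T},
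\[
(\hat v-v)/\sigma_n=Q(W_v)/\cN(W_v)+o_p(1).
\]
Theorem~\ref{thm1} now follows from \eqref{eq:Q}, and Theorem~\ref{thm2} from \eqref{eq:Qclt}. \qed

\subsection{Proof of Theorem \ref{thm3}}

In part (ii) put $v_n=0$. By \eqref{eq:facts}, $\sigma_n(v)/\sigma_n\to1$ uniformly for $v_n\le v\le v_n+h\sigma_n$. The standardized moments of a log-normal variable tend to those of a normal variable as $v\to0$. So the statements about $\hat\theta_n$ and $\hat v$ follow from Theorem~\ref{thm2}. For the lower bounds, we put a prior on $\Sigma$ and bound the Fisher information of the resulting mixture.

\medskip\noindent\emph{Step 1: the prior.} We redefine $\Omega$, $u$ and $K$ for this proof. Let $n_0=\lceil p^{7/4}\rceil$, and let $n_0\Omega$ be a standard $p\times p$ Wishart matrix with $n_0$ degrees of freedom. With $s=\log(1+v)$ and $\varepsilon\sim N(0,I_n)$, take
\[
\Sigma=e^{s/2}\Omega^{-1},\qquad\log R_i=-\sqrt s\,\varepsilon_i-s/2 .
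\]
With overwhelming probability $\|\Omega-I\|\le Cp^{-3/8}$, and then $\|\Sigma-I\|\le p^{-1/4}$. The data are equivalent to the directions $u_i=X_i/|X_i|$ together with
\[
z_i=\log(p/|X_i|^2)=\log G_i+\sqrt s\,\varepsilon_i,\qquad G_i=u_i^\top\Omega u_i .
\]
The law of $(\Omega,u)$ does not depend on $s$. Given $u$, the density of $\Omega$ is proportional to $e^{-\Psi_0}$, where
\[
\Psi_0(\Omega)=-\frac{n+n_0-p-1}2\log\det\Omega+\frac{n_0}2\tr\Omega+\frac p2\sum_i\log G_i .
\]
For symmetric $E$ and $\tilde E=\Omega^{-1/2}E\Omega^{-1/2}$,
\[
\langle E,\nabla^2\Psi_0E\rangle=\frac{n+n_0-p-1}2|\tilde E|^2-\frac p2\sum_i(U_i^\top\tilde EU_i)^2 .
\]
The subtracted term lies between $0$ and $(n/2)\|S\||\tilde E|^2$, where $S=(p/n)\sum U_iU_i^\top$.

Put $\kappa=2/n$ and $\Psi=\Psi_0+|\varepsilon|^2/2$. Derivatives of $\Psi$, of $z$ and of vector fields are taken in the coordinates $(\Omega/\sqrt\kappa,\varepsilon)$. Let $G=\diag(G_i)$, and note that $n_0G_i=n_0/(U_i^\top\Omega^{-1}U_i)\sim\chi^2_{n_0-p+1}$. It follows that the event
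\[
\cE=\{\|\nabla^2\Psi\|\le1+p^{-1/5},\ \|G-I\|\le p^{-2/3}\}
\]
has overwhelming probability. Every fixed moment of
\[
\Xi=1+|\nabla\Psi|+\|\nabla^2\Psi\|+\|G\|+\|G^{-1}\|
\]
grows at most polynomially in $p$, since this is true of $\|\Omega\|$, $\|\Omega^{-1}\|$ and $|\varepsilon|$.

Define $\cB$ on all symmetric matrices by $(\cB E)_i=u_i^\top Eu_i$. Put $K=\cB\cB^*$ and $P=(s+\kappa K)^{-1}$. Let $\Lambda$ be the value of $\|P\|_F$ at $s_0=\log(1+v_n)$. By Lemma~\ref{lem:spec} and Markov's inequality, there are sets $\mathcal G_n$ of values of $u$, with probability tending to one, on which
\begin{equation}\label{eq:good}
\Lambda^2\sim2/\sigma_n^2,\qquad\|P\|=o(\Lambda),\qquad\|P\|_F\le\Lambda,\qquad\E(\Xi^{40}1_{\cE^c}\mid u)\le p^{-10},
\end{equation}
uniformly in $s\ge s_0$. Since $\tr K=n$, Jensen's inequality gives $\Lambda\ge\sqrt n/(s_0+\kappa)$, and hence $n=o(\Lambda)$.

\medskip\noindent\emph{Step 2: the score as a divergence.} Condition on $u\in\mathcal G_n$, and let $s\ge s_0$ with $s>0$. For a vector field $b$, put $\delta(b)=\langle\nabla\Psi,b\rangle-\dv b$. Integration by parts gives
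\begin{equation}\label{eq:ibp}
\E\langle\nabla F,b\rangle=\E F\delta(b),\qquad\E\delta(b)^2=\E\langle b,\nabla^2\Psi\,b\rangle+\E\tr\{(Db)^2\}.
\end{equation}
There are no boundary terms for the fields used below. Indeed, $(\det\Omega)^{n/2}\prod G_i^{-p/2}$ is bounded in $\Omega$, so the conditional density is at most a multiple of the Wishart density. That density vanishes to order $(n_0-p-1)/2$ at the boundary, while the fields and their derivatives grow like fixed powers of $\|\Omega\|$, $\|\Omega^{-1}\|$ and $|\varepsilon|$.

Let $L=(\sqrt\kappa\,\cB,\ \sqrt s\,G^{-1})$. Since $Dz=(\sqrt\kappa\,G^{-1}\cB,\ \sqrt s\,I)$, we have
\[
Dz\,L^*PG=I .
\]
Let $e_i$ be the coordinate vectors of $\mR^n$ and put $\omega_i=\delta(L^*PGe_i)$. Direct differentiation gives
\[
\omega=G\eta-k,\qquad\eta=PL\nabla\Psi,\qquad k_i=\kappa(KP)_{ii}\in[0,1].
\]
Set $b=L^*PG\omega$. For smooth $f$ with compact support, the heat equation and two applications of \eqref{eq:ibp} give
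\[
\partial_s\E f(z)=\frac12\sum_i\E\,\partial_i^2f(z)=\frac12\sum_i\E\,\partial_if(z)\,\omega_i=\frac12\E f(z)\delta(b).
\]
The score for $s$ is therefore $\E\{\delta(b)\mid z\}/2$. The Fisher information satisfies
\begin{equation}\label{eq:info}
\mathcal I(s\mid u)\le\tfrac14\,\E\big(\|\nabla^2\Psi\|\,|b|^2+\|Db\|_F^2\big).
\end{equation}

\medskip\noindent\emph{Step 3: the information bound.} We have $L\nabla\Psi=\kappa\cB\nabla\Psi_0+\sqrt s\,G^{-1}\varepsilon$, and $\E\nabla\Psi_0\otimes\nabla\Psi_0=\E\nabla^2\Psi_0$. As $\varepsilon$ is independent of $\Omega$, \eqref{eq:good} implies that
\[
\E\eta\eta^\top\preceq\{1+o(1)\}P(\kappa K+s)P=\{1+o(1)\}P .
\]
Thus $\E|P^{1/2}\eta|^2\le\{1+o(1)\}\Lambda^2$ and $\E|\eta|^2\le2\sqrt n\,\Lambda$. On $\cE$ we have $\|L^*P^{1/2}\|\le1+o(1)$ and
\[
|P^{1/2}(G\omega-\eta)|^2\le C\|P\|\,(p^{-4/3}|\eta|^2+n).
\]
The right side has mean $o(\Lambda^2)$. Hence $\E1_\cE|P^{1/2}G\omega|^2$ and $\E1_\cE|b|^2$ are both at most $\{1+o(1)\}\Lambda^2$.

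Next, differentiate $b=L^*P(G^2PL\nabla\Psi-Gk)$ in a direction $(E,e)$. The derivative of $(G_i)$ is $\dot g=\sqrt\kappa\,\cB E$, and
\begin{align*}
Db\,(E,e)={}&L^*PG^2PL\,\nabla^2\Psi\,(E,e)-\sqrt s\,L^*PG^2PG^{-2}\diag(\varepsilon)\,\dot g\\
&+L^*P\diag(2G\eta-k)\,\dot g-\big(0,\ \sqrt s\,G^{-2}\diag(PG\omega)\,\dot g\big).
\end{align*}
The rows of $\cB$ are unit vectors, so $\|\diag(a)\cB\|_F=|a|$ for every $a\in\mR^n$. Also $sP\preceq I$ and $0\preceq L^*PG^2PL\preceq\|G\|^2L^*P^2L$. On $\cE$, the squared Frobenius norms of the four terms are therefore at most
\[
\{1+o(1)\}\Lambda^2,\qquad C\kappa\|P\|^2|\varepsilon|^2,\qquad C\kappa\|P\|(|\eta|^2+n),\qquad C\kappa|P^{1/2}G\omega|^2 .
\]
The last three have mean $o(\Lambda^2)$ on $\cE$. Outside $\cE$, the same formulas bound the integrand in \eqref{eq:info} by $C\Xi^{40}\Lambda^2$, which is negligible by \eqref{eq:good}. We conclude that
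\begin{equation}\label{eq:fisher}
\mathcal I(s\mid u)\le\{1+o(1)\}\Lambda^2/2=\{1+o(1)\}/\sigma_n^2,
\end{equation}
uniformly in $s$ and in $u\in\mathcal G_n$.

\medskip\noindent\emph{Step 4: estimation.} For $0\le t\le h$, let $\mathbb P_t$ be the law of the data under the prior at $v=v_n+t\sigma_n$, conditioned on $u\in\mathcal G_n$. Uniformly in $t$, it is within total variation distance $o(1)$ of a mixture of sample distributions from $\mathcal P_n(v)$. Let $S_t$ be its score for $t>0$. The law of $u$ is free of $t$ and $ds/dv\le1$, so \eqref{eq:fisher} gives $\E_tS_t^2\le1+o(1)$.

Any estimator of $\theta$ gives an estimator of $t$. After projection onto $[0,h]$, its squared error is at most the minimum of $h^2$ and the original squared error. The van Trees inequality now proves (i), since the loss is bounded and $p/(p+2)\to1$.

\medskip\noindent\emph{Step 5: testing.} Here $n<d$, so $\cB$ is almost surely onto. Thus $z$ has a density given $u$ even at $s=0$, and $\mathbb P_t\to\mathbb P_0$ in total variation as $t\downarrow0$. Let $\hat t=\hat v/\sigma_n$, and let $Z_0$ be standard normal. By Theorem~\ref{thm2}, $\hat t-t\tod Z_0$ under $\mathbb P_t$ for every $t\in[0,h]$.

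Take a smooth bounded function $\psi$ with bounded derivative. Then
\[
\frac d{dt}\E_t\psi(\hat t-t)=\E_t\psi(\hat t-t)S_t-\E_t\psi'(\hat t-t).
\]
The integral of the left side over $[0,h]$ tends to zero. Hence $\int_0^h\E_t\psi(\hat t-t)S_t\,dt$ tends to $h\E\psi'(Z_0)=h\E Z_0\psi(Z_0)$. Combining this with $\E_tS_t^2\le1+o(1)$,
\begin{equation}\label{eq:lan}
\limsup_n\int_0^h\E_t\{S_t-\psi(\hat t-t)\}^2dt\le h\,\E\{Z_0-\psi(Z_0)\}^2=:h\epsilon_\psi^2 .
\end{equation}

Put $\beta_n(t)=\E_t\phi_n$, $\beta(t)=\Phi(t-z_\gamma)$ and $a=a(t)=z_\gamma-t$. Since $0\le\phi_n\le1$,
\[
\beta_n'(t)=\E_t\phi_nS_t\le a\beta_n(t)+\E_t\{\psi(\hat t-t)-a\}_++\E_t|S_t-\psi(\hat t-t)| .
\]
On the other hand, $\beta'(t)=a\beta(t)+\E(Z_0-a)_+$. By \eqref{eq:lan},
\[
(\beta_n-\beta)'\le a(\beta_n-\beta)+r_n,\qquad\limsup_n\int_0^h|r_n(t)|\,dt\le2h\epsilon_\psi .
\]
Also $\limsup_n\beta_n(0)\le\gamma=\beta(0)$. Gr\"onwall's inequality gives $\limsup_n\beta_n(h)\le\beta(h)+C\epsilon_\psi$, where $C$ depends only on $h$ and $\gamma$. Since $\epsilon_\psi$ can be made arbitrarily small, this proves (ii). \qed

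\end{document}
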